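# Minimax cograduation indices for the estimation of a regression slope

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model $Y_i=\beta_0+\beta x_i+\epsilon_i$, $i\le N$, with iid continuous errors, every monotone cograduation index yields an estimator of $\beta$ and a distribution-free confidence interval. The best efficiency that such an index can guarantee, uniformly over designs and error laws, is determined up to constant factors. One explicit index is within a factor $(\log N)^{1/4}$ of least squares for every design. For every design and every log-concave error law, it is also within a factor $(\log N)^{1/2}$ of the best interval built with knowledge of that law. No index improves either order. For rank procedures which may also use the values of the $x_i$'s, the second factor has exact order $(\log N/\log\log N)^{1/2}$.

## 1 Introduction and summary

Let the observations be
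$$Y_i=\beta_0+\beta x_i+\epsilon_i,\qquad i=1,\dots,N,$$
under the following assumptions:

a) the design $x_1\le\dots\le x_N$ is known, with $x_1<x_N$;

b) the errors are iid, with an unknown continuous distribution function $F$;

c) the slope $\beta$ is to be estimated, and $\beta_0$ is a nuisance parameter.

Cifarelli ([1]) estimated $\beta$ by the value $b$ at which Gini's cograduation index $G$, computed between the residuals $Y_i-bx_i$ and the $x_i$'s, changes sign. The same process gives a confidence interval whose coverage does not depend on $F$. Kendall's $\tau$ leads in this way to the estimator of Theil ([2]) and Sen ([3]), and a wider class of indices was examined by Borroni and Cifarelli ([4]). Adichie ([5]) combined the ranks of the residuals with the values of the $x_i$'s.

These procedures are usually compared by fixing $F$ and a regular sequence of designs. The outcome depends on both choices, and the asymptotic theory of [1] degenerates for designs such as $x_i=2^i$. But an index must be chosen without knowing $F$, and it sees only the order of the $x_i$'s. The question is therefore whether a single index can be nearly efficient in all cases, and how nearly.

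This paper answers the question. The table gives the order of the smallest achievable worst-case ratio between the length of the rank interval and a benchmark.

| The index may use | Least squares | Best interval for known $F$ ($F$ log-concave) |
|---|---|---|
| the order of the $x_i$'s | $(\log N)^{1/4}$ | $(\log N)^{1/2}$ |
| the values of the $x_i$'s | $1$ | $(\log N/\log\log N)^{1/2}$ |

One index attains both entries of the first row. No symmetry, finite Fisher information or regularity of the design is assumed, and $F$ may vary with $N$. For Gini's index the worst-case ratio is infinite at every large $N$.

The closest earlier results are the following. Abelson and Tukey ([6]) studied linear contrasts when only the order of the means is known. Wei, Wainwright and Guntuboyina ([7]) found the radius $(\log N)^{1/4}$ for detecting a monotone trend in Gaussian noise. The lower bound in the first entry is essentially theirs; what is added is its attainment by a rank index for every $F$.

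Compton and Valiant ([8]), for location, and Compton and Schramm ([9]), for multiple regression with random sub-Gaussian covariates, match an oracle up to polylogarithmic factors in the sample size. Their errors are symmetric log-concave, or mixtures of such laws. Their methods, like Hájek's adaptive tests ([10]), use the numerical values of the residuals, so the lower bounds proved here do not apply to them.

Section 2 defines the procedures and the benchmarks, and section 3 introduces the index. Sections 4 and 5 contain the upper bounds, and section 6 the lower bounds. Section 7 returns to Gini's index. The longer proofs are in the Appendix.

## 2 Problem settings

An *index* $I(z)$ is a function of the ranks of a vector $z\in\mathbb R^N$ with distinct coordinates. An *inversion* of $z$ is a pair $i<l$ with $z_i>z_l$. The index is *monotone* if $I(z)\ge I(z')$ whenever every inversion of $z$ is an inversion of $z'$. It is *odd* if $I(-z)=-I(z)$. *Indifference* means that the rank vector is uniformly distributed.

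Put $I(Y;b)=I(Y-bx)$, extended by right continuity to the finitely many $b$ which produce ties. Adding a non decreasing vector creates no inversion, so $I(Y;b)$ is non increasing when $I$ is monotone.

Let $c_\alpha$ be the smallest number with $P\{|I|\le c_\alpha\}\ge1-\alpha$ under indifference. Following [1], define
$$\tilde\beta_I=\inf\{b:I(Y;b)\le c_\alpha\},\qquad \tilde\beta_S=\sup\{b:I(Y;b)\ge-c_\alpha\},$$
$$\tilde\beta=\tfrac12\big[\sup\{b:I(Y;b)>0\}+\inf\{b:I(Y;b)<0\}\big].$$
The interval $[\tilde\beta_I,\tilde\beta_S]$ covers $\beta$ with probability at least $1-\alpha$, for all $N$, $x$ and $F$. When bounded, it contains $\tilde\beta$. Both the interval and the estimator are thus controlled by
$$\mathcal E=\max\{|\tilde\beta_I-\beta|,\ |\tilde\beta_S-\beta|\}.$$
Monotonicity gives
$$I(Y;\beta-\delta)>c_\alpha\ \text{ and }\ I(Y;\beta+\delta)<-c_\alpha\quad\Longrightarrow\quad\mathcal E\le\delta. \tag{1}$$

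The first benchmark is the standard error $\sigma/T$ of least squares, where $T^2=\sum(x_i-\bar x)^2$ and $\sigma^2$ is the error variance. To include heavy tails, $\sigma$ will be replaced by the length $s_K(F)$ of the shortest interval of probability $1-1/K$. By Chebyshev's inequality, $s_K(F)\le2\sqrt K\,\sigma$.

For the second benchmark, let $F$ have a density $f$, and put $m=\lfloor N/2\rfloor$ and
$$h^2(t)=\tfrac12\int\big(\sqrt{f(y-t)}-\sqrt{f(y)}\big)^2dy.$$
Let $\rho=\rho(x,F)$ be the smallest positive solution of
$$\sum_{i=1}^N h^2\big(\rho\,|x_i-x_{m+1}|\big)=\frac1{100}. \tag{2}$$
This is a Hellinger modulus in the sense of [11].

**Proposition 1.** *Any interval which covers $\beta$ with probability at least $1-\alpha$ for all $(\beta_0,\beta)$, even one built with knowledge of $F$, has length at least $\rho$ with probability at least $0.85-2\alpha$.*

*Proof.* The laws of $Y$ under $(\beta_0,\beta)$ and $(\beta_0-\rho x_{m+1},\beta+\rho)$ have squared Hellinger distance at most $1/100$. Their total variation distance is thus at most $\sqrt{0.02}<0.15$. Under the first law the interval contains $\beta$ with probability at least $1-\alpha$, and $\beta+\rho$ with probability at least $0.85-\alpha$. ∎

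In the proofs, $c$ and $C$ denote positive absolute constants which may change from line to line.

## 3 The index $H$ and its properties

Define $L$ by $2^{L-1}\le m<2^L$, and put
$$p_j=2^{j-1},\qquad u_k=2^{-k},\qquad n_{jk}=p_ju_k,\qquad \varphi(v)=v+v^3.$$
For $i\le m$, compare the $i$-th coordinate from the right with the first half of the sample:
$$Q_i(z)=\#\{l\le m:z_l>z_{N+1-i}\},$$
$$X_{i0}=\tfrac12-Q_i/m,\qquad X_{ik}=\mathbf 1\{Q_i<(m+1)u_k\}-u_k\quad(1\le k\le L).$$
A *cell* is a pair $(j,k)$ with $1\le j\le L$ and $0\le k\le j$, so that $n_{jk}\ge1/2$. For each cell let
$$Z_{jk}=n_{jk}^{-1/2}\sum_{i\le p_j}X_{ik}.$$
For $k\ge1$ this is a standardized count of the points in a corner of the scatter plot, in the spirit of [12]. For $k=0$ it is a Mann–Whitney statistic. Define
$$S(z)=\frac{m+1}{1+Q_1}+\sum_{\text{cells}}w_{jk}\,\varphi(Z_{jk}),$$
$$w_{j0}=\frac1{\sqrt L},\qquad w_{jk}=\frac1L+\frac1{\sqrt{Ln_{jk}}}\quad(k\ge1).$$
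The weights satisfy
$$\sum_{\text{cells}}w_{jk}^2\le C,\qquad \max_j\sum_kw_{jk}\le C. \tag{3}$$
With $z^*=(z_N,\dots,z_1)$, the proposed index is
$$H(z)=S(z)-S(-z)-S(z^*)+S(-z^*). \tag{4}$$
Like $G$, it sets the two corners of cograduation against the two corners of contragraduation. It can be computed in $O(N\log N)$ operations.

Since $S$ is a non increasing function of the inversion counts $Q_i$, each of the four signed terms in (4) is monotone. Moreover $H(-z)=-H(z)$ and $H(-z^*)=H(z)$. The next property is proved in the Appendix.

**Proposition 2.** *Under indifference, $H$ is bounded in probability, uniformly in $N$. In particular, $c_\alpha$ is bounded for every $\alpha>0$.*

The upper bounds will be proved along arbitrary sequences of designs and laws in which $N\to\infty$ and a multiplier $K\to\infty$. This gives uniform constants, because a failure for every constant would produce a sequence of counterexamples. By (1) and Proposition 2, it is enough to prove that $H(Y;\beta-\delta)-H(Y;\beta)\to\infty$ in probability. The point $\beta+\delta$ is then handled by oddness, since reflecting $F$ changes neither benchmark.

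A further reduction is useful. Consider the two non increasing lists
$$t_i=x_{N+1-i}-x_{m+1},\qquad t'_i=x_{m+1}-x_i\qquad(i\le m).$$
The residuals at $\beta-\delta$ have the ranks of $\epsilon+\delta(x-x_{m+1})$. Both $\max(x-x_{m+1},0)$ and $\min(x-x_{m+1},0)$ are non decreasing vectors, so deleting either of them can only lower $H$. The map $z\mapsto-z^*$ exchanges the two lists and reflects $F$.

One may therefore select either list, call it $t$, and study the vector $z$ given by
$$z_{N+1-i}=\epsilon_{N+1-i}+\delta t_i\quad(i\le m),\qquad z_l=\epsilon_l\ \text{ otherwise}.$$
No term of (4) decreases when $\epsilon$ is replaced by $z$. It thus suffices to prove, for one of the two signs, that
$$\pm\,[S(\pm z)-S(\pm\epsilon)]\to\infty\quad\text{in probability}. \tag{5}$$

For a given sign put
$$D_{ik}=\pm[X_{ik}(\pm z)-X_{ik}(\pm\epsilon)]\in[0,1],\qquad \mathcal R=(\epsilon_1,\dots,\epsilon_m).$$
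Constants $\pi_{ik}\in[0,u_k]$, non increasing in $i$, will be called *admissible* if for every $\eta>0$ there is $\gamma\in(0,1]$ such that, eventually along the sequence,
$$P\big\{E(D_{ik}\mid\mathcal R)\ge\gamma\pi_{ik}\ \text{ for all }i\le m,\ 0\le k\le L\big\}\ge1-\eta. \tag{6}$$
For such constants write $\Delta_{jk}=p_j\,\pi_{p_j,k}/\sqrt{n_{jk}}$. The following criterion is also proved in the Appendix.

**Lemma 1.** *(i) If $P\{\epsilon_1>\epsilon_N+\delta t_1\}\to0$, then (5) holds with the sign $+$.*

*(ii) If the $\pi_{ik}$ are admissible for a sign and $M=\sum_{\rm cells}w_{jk}\varphi(\Delta_{jk})\to\infty$, then (5) holds with that sign.*

## 4 Efficiency relative to least squares

**Theorem 1.** *For all $\alpha,\eta\in(0,1)$ there is a constant $K$ such that, for every $N\ge K$, every design and every continuous $F$, the index $H$ satisfies*
$$P\Big\{\mathcal E\le K(\log N)^{1/4}\,\frac{s_K(F)}{T}\Big\}\ge1-\eta.$$

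*Proof.* Let $K\to\infty$, $s=s_K(F)$ and $\delta=KL^{1/4}s/T$. As $\sum(x_i-x_{m+1})^2\ge T^2$, the list can be selected so that $\sum t_i^2\ge T^2/2$. If $\delta t_1>s$, then $P\{\epsilon_1>\epsilon_N+\delta t_1\}\le2/K$ and Lemma 1(i) applies. Suppose then that $\delta t_1\le s$.

Call a point $y$ *good* if $F(y)-F(y-v)\ge v/(24s)$ for all $v\in(0,s]$. Fix an interval of length $s$ and probability at least $1/2$. Each of its points which is not good lies in an open interval $O$ of probability less than $|O|/(24s)$. All these intervals can be taken inside one interval of length $3s$.

A compact set of such points has a finite subcover in which no point is covered more than twice. Its probability is therefore at most $6s/(24s)=1/4$. Hence the good points have probability at least $1/4$.

With probability tending to one, at least $m/8$ of $\epsilon_1,\dots,\epsilon_m$ are good. In that case, for all $i$,
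$$E(D_{i0}\mid\mathcal R)=\frac1m\sum_{l\le m}[F(\epsilon_l)-F(\epsilon_l-\delta t_i)]\ge\frac{\delta t_i}{192\,s}.$$
So $\pi_{i0}=\delta t_i/s$, with $\pi_{ik}=0$ for $k\ge1$, is admissible. Grouping the indices $p_j\le i<2p_j$ gives
$$\sum_j\Delta_{j0}^2=\frac{\delta^2}{s^2}\sum_jp_jt_{p_j}^2\ge\frac{\delta^2}{s^2}\sum_it_i^2\ge\frac{K^2\sqrt L}2.$$
Since $\varphi(v)\ge2v^2$ for $v\ge0$, it follows that $M\ge K^2$, and Lemma 1(ii) applies. ∎

*Remark.* The proofs of Proposition 2 and Lemma 1 use the nonnegative weights only through (3). If the design may be used, take for each nonzero list the unit vector $(w_{j0})_j$ proportional to $(\sqrt{p_j}\,t_{p_j})_j$. Then $\delta=Ks/T$ gives $M\ge K/\sqrt2$. This is the entry $1$ of the table.

## 5 Efficiency relative to an oracle

Let $f$ be log-concave. The function $J(u)=f(F^{-1}(u))$ is then positive and concave on $(0,1)$, because $J'=(\log f)'\circ F^{-1}$. For $k\ge1$ put $J_k^-=J(u_k)$ and $J_k^+=J(1-u_k)$. The following facts are proved in the Appendix. Part (ii) refines, by using all dyadic thresholds together, the observation in [8] that a half-line nearly captures the Hellinger distance.

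**Lemma 2.** *For either sign:*

*(i) $J_k/u_k$ is non decreasing in $k$, and $J_{k'}\le2J_k$ for $k'\ge k$;*

*(ii) $h^2(t)\le14\sum_{\pm}\sum_{k\ge1}u_k\min(1,tJ_k^\pm/u_k)^2$ for $t\ge0$;*

*(iii) if $0\le\delta'\le\delta$, the constants $\pi_{i0}=0$, $\pi_{ik}=\min(u_k,\delta't_iJ_k)$ are admissible;*

*(iv) $P\{\epsilon_1>\epsilon_N+\theta\}\to0$ whenever $\theta J(1/2)\to\infty$.*

**Theorem 2.** *For all $\alpha,\eta\in(0,1)$ there is a constant $K$ such that, for every $N\ge K$, every design and every $F$ with a log-concave density, the index $H$ satisfies*
$$P\big\{\mathcal E\le K(\log N)^{1/2}\rho(x,F)\big\}\ge1-\eta.$$

*Proof.* Let $K\to\infty$, $\lambda=K\sqrt L$ and $\delta=K\lambda\rho$. Write $\tau_j=t_{p_j}$ and $y_{jk}=\rho\tau_jJ_k/u_k$. By (2) and Lemma 2(ii), after grouping the indices $p_j\le i<2p_j$, the list and the sign can be selected so that
$$\sum_{j=1}^L\sum_{k\ge1}n_{jk}\min(1,y_{jk})^2\ge c_0=\frac1{5600}. \tag{7}$$

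If $\lambda y_{11}>1$, then $\delta t_1J(1/2)>K/2$, and Lemmas 2(iv) and 1(i) conclude. Suppose then that $\lambda y_{11}\le1$, so that $\lambda y_{j1}\le1$ for all $j$. Lemma 2(iii), with $\delta'=\lambda\rho$, gives admissible constants for which
$$\Delta_{jk}=\sqrt{n_{jk}}\,\min(1,\lambda y_{jk})\qquad(1\le k\le j). \tag{8}$$

Fix $j$, and let $\kappa=\kappa(j)$ be the largest $k\le j$ with $\lambda y_{jk}\le1$. By Lemma 2(i), $y_{jk}$ is non decreasing in $k$, and
$$y_{j,k+r}\le2^{r+1}y_{jk}. \tag{9}$$
The terms of (7) with $k\le\kappa$ therefore equal $\Delta_{jk}^2/\lambda^2$. For every $k\ge1$, (9) gives
$$\sum_{k'>k}n_{jk'}\min(1,y_{jk'})^2\le n_{jk}\sum_{r\ge1}\min\big(2^{-r},2^{r+2}y_{jk}^2\big)\le8\,n_{jk}y_{jk}. \tag{10}$$

If $\kappa=j$, then $n_{j\kappa}=1/2$. If $\kappa<j$, then $\lambda y_{j\kappa}>1/4$ by (9). In both cases
$$n_{j\kappa}\le16(1+\Delta_{j\kappa}^2). \tag{11}$$
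Hence $\lambda n_{j\kappa}y_{j\kappa}=\sqrt{n_{j\kappa}}\,\Delta_{j\kappa}\le16\,\varphi(\Delta_{j\kappa})/\sqrt{n_{j\kappa}}$. Using (10) with $k=\kappa$ and summing over $j$,
$$c_0\le\sum_{1\le k\le j\le L}\varphi(\Delta_{jk})\Big(\frac1{\lambda^2}+\frac{128}{\lambda\sqrt{n_{jk}}}\Big)\le\frac{128}K\,M.$$
Thus $M\to\infty$, and Lemma 1(ii) applies. ∎

Knowledge of the design permits a small improvement. The construction is given in the Appendix.

**Theorem 3.** *To every design $x$ there corresponds an odd monotone index $H_x$, not depending on $F$, for which Theorem 2 holds with $(\log N/\log\log N)^{1/2}$ in place of $(\log N)^{1/2}$.*

## 6 Lower bounds for all rank procedures

Let $\mathcal A$ be any set of at least $(1-\alpha)N!$ permutations. Let $\mathcal C$ be the set of those $b$ for which the rank vector of $Y-bx$ belongs to $\mathcal A$. Every index, monotone or not, gives a confidence set of this form.

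**Theorem 4.** *Let $\alpha,\eta>0$ and $2\alpha+\eta<1$. There is $c_\eta>0$ such that, for all large $N$, each inequality below holds with probability at least $1-2\alpha-\eta$.*

*(a) For every $\mathcal A$ there is a design such that, with standard normal errors,*
$$\operatorname{diam}\mathcal C\ge c_\eta(\log N)^{1/4}/T.$$

*(b) For every $\mathcal A$ there is a design such that, with standard exponential errors,*
$$\operatorname{diam}\mathcal C\ge c_\eta(\log N)^{1/2}\rho.$$

*(c) There is a design such that, for every $\mathcal A$, some log-concave error law gives*
$$\operatorname{diam}\mathcal C\ge c_\eta(\log N/\log\log N)^{1/2}\rho.$$

In (c) the set $\mathcal A$ is chosen after the design, so Adichie's procedures are included.

*Proof.* The residuals at $\beta-1$ have the ranks of $\epsilon+x$. In each case a finite family of models will be built over which the average law of these ranks is within total variation $\eta$ of the uniform law. In one of the models, $\mathcal C$ then contains both $\beta$ and $\beta-1$ with probability at least $1-2\alpha-\eta$. It will remain to compare the length $1$ with the benchmark.

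The averages are controlled by the usual second moment method ([13]). For an integer $\nu$, split $\{1,\dots,\nu^2\}$ into $\nu$ consecutive groups of size $\nu$. Let the set $\xi$ contain one uniformly and independently chosen element of each group. For an independent copy $\xi'$ put
$$O=\sum_{j\in\xi}\sum_{j'\in\xi'}2^{-|j-j'|}.$$
Given $\xi'$, this is a sum of independent variables in $[0,3]$ whose total mean is at most $3$. Since $e^{\gamma v}\le1+v(e^{3\gamma}-1)/3$ on $[0,3]$,
$$Ee^{\gamma O}\le\exp(e^{3\gamma}-1)\le1+\eta^2$$
for a suitable $\gamma=\gamma(\eta)\in(0,1]$. Suppose that likelihood ratios $\mathcal L_\xi$, taken with respect to an iid law $P_0$, satisfy
$$E_0\,\mathcal L_\xi\mathcal L_{\xi'}\le e^{\gamma O}. \tag{12}$$
By the Cauchy–Schwarz inequality, their mixture is then within total variation $\eta/2$ of $P_0$.

*(a)* Take $\nu=\lfloor(\log_{16}N)^{1/2}\rfloor$, and let $\mathbf e_j$ be the indicator vector of the last $4^j\le\sqrt N$ coordinates. Put $x^\xi=\sqrt\gamma\sum_{j\in\xi}2^{-j}\mathbf e_j$. The left side of (12) is $\exp\langle x^\xi,x^{\xi'}\rangle=e^{\gamma O}$. Moreover $T^2\ge(1-N^{-1/2})\|x^\xi\|^2\ge\gamma\nu/2$, which proves (a).

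*(b)* With the same $\nu$, put $x^\xi=\gamma\sum_{j\in\xi}4^{-j}\mathbf e_j$. The likelihood ratio is $\prod_ie^{x_i}\mathbf 1\{z_i>x_i\}$, so that
$$\log E_0\mathcal L_\xi\mathcal L_{\xi'}=\sum_i\min(x_i^\xi,x_i^{\xi'})\le\gamma\sum_{j\in\xi,\,j'\in\xi'}4^{-|j-j'|}\le\gamma O.$$
Here $x_{m+1}=0$, $\sum x_i=\gamma\nu$ and $h^2(t)=1-e^{-t/2}$. Thus $\sum h^2(x_i/(\gamma\nu))\ge1-e^{-1/2}>1/100$, and $\rho\le1/(\gamma\nu)$. This proves (b).

*(c)* Take $A=\lceil\log^3N\rceil$ and $\nu=\lfloor(\log N/(8\log A))^{1/2}\rfloor$. For each $j\le\nu^2$, let $A^{4j}$ design points equal $\theta_j=\gamma A^{-3j}$. The remaining points, at least $N-2\sqrt N$ in number, equal zero.

Let $F_\xi$ be the law on $(0,\infty)$ with hazard rate
$$\psi=\sum_{j\in\xi}\psi_j,\qquad\psi_j(y)=A^{-j}\min(1,A^{3j+1}y),$$
and set $\psi=0$ on the negative axis. Put $\Psi(y)=\int_0^y\psi$. On $(0,\infty)$ the function $\psi$ is concave and $\Psi$ is convex, so the density $\psi e^{-\Psi}$ is log-concave.

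The variables $\Psi(\epsilon_i+x_i)$ have the same ranks as $\epsilon+x$, and they are standard exponential when $x_i=0$. When $x_i=\theta=\theta_j$, their law will be compared with the standard exponential law shifted by $a\theta$, where $a=A^{-j}\mathbf 1\{j\in\xi\}$.

Consider two laws with hazard rates $r,r'$ and survival functions $\bar F,\bar F'$. Since $\int\frac12(r+r')(\bar F\bar F')^{1/2}=1$, twice their squared Hellinger distance equals $\int(\sqrt r-\sqrt{r'})^2(\bar F\bar F')^{1/2}$. At the point $\Psi(y)$ the two hazard rates to be compared are $\psi(y-\theta)/\psi(y)$ and $\mathbf 1\{\Psi(y)>a\theta\}$. Twice the squared distance is therefore at most
$$\int_0^\infty\Big(\sqrt{\psi(y-\theta)}-\sqrt{\psi(y)}\,\mathbf 1\{\Psi(y)>a\theta\}\Big)^2dy. \tag{13}$$

On $[0,2\theta]$ the functions $\psi_{j'}$ with $j'\ne j$ sum to at most $6A^{-j-1}$. Also $\int_0^\infty(A^{-j}-\psi_j)=A^{-4j-1}/2$. Hence
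$$\int_0^{2\theta}|\psi-a|\le13A^{-4j-1},$$
and $\Psi(2\theta)>a\theta$ for large $N$. Since $(\sqrt v-\sqrt{v'})^2\le|v-v'|$, the part of (13) over $[0,2\theta]$ is at most
$$\int_\theta^{2\theta}|\psi(y)-\psi(y-\theta)|\,dy+|\Psi(\theta)-a\theta|\le26A^{-4j-1}.$$

For $y>2\theta$ and large $N$, one has $\psi_{j'}(y-\theta)=\psi_{j'}(y)$ unless $j'<j$ and $y<1$. By the triangle inequality in $\ell^2$, the integrand there is at most
$$\sum_{j'<j}\big(\sqrt{\psi_{j'}(y)}-\sqrt{\psi_{j'}(y-\theta)}\big)^2\le\sum_{j'<j}A^{2j'+1}\frac{\theta^2}y\le\frac{2A^{-4j-1}}y.$$
So (13) is at most $CA^{-4j-1}\log N$.

Summing over the observations gives a squared Hellinger distance at most $C\nu^2\log N/A\to0$, uniformly in $\xi$. The shifted exponential models satisfy (12), because the calculation in (b) gives the value $\exp(\gamma|\xi\cap\xi'|)$. The average law of the ranks is thus within $\eta/2+o(1)$ of the uniform law.

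Finally let $\delta=1/(\gamma\nu)$. For $j\in\xi$ one has $\delta\theta_j\ge A^{-3j-1}$, whence $\Psi(\delta\theta_j)\ge A^{-4j}/(2\nu)$. Therefore $\sum_i\Psi(\delta x_i)\ge1/2$. As $h^2(t)\ge F_\xi(t)/2$, it follows that $\sum_ih^2(\delta x_i)\ge(1-e^{-1/2})/2>1/100$. Hence $\rho\le1/(\gamma\nu)$, which proves (c). ∎

*Remark.* The ties in these designs are inessential. A small strictly increasing perturbation changes $T$, the Hellinger sums and the finitely many laws of $\epsilon+x$ by arbitrarily little.

*Remark.* The loss in (b) and (c) does not come from a weak benchmark. Put
$$\hat\beta=\min_{x_i>0}\Big(Y_i-\min_{x_l=0}Y_l\Big)\Big/x_i.$$
With probability at least $1-2/\sqrt N$ the smallest error belongs to a point with $x_l=0$, and then $0\le\hat\beta-\beta\le\min_{x_i>0}\epsilon_i/x_i$. By convexity of the cumulative hazard, this minimum exceeds $K/(\gamma\nu)$ with probability at most $e^{-K/2}$, for $K\ge1$. In these models an interval of length $O(1/\nu)$ is therefore available, while the rank set has diameter at least $1$.

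## 7 Comparison with Gini's index

Three designs illustrate the results.

1) *One remote point.* Fix a large $N$, take $x_i=i$ for $i<N$, and let $x_N\to\infty$. Altering one residual changes $G$ by $O(1/N)$, while $\sqrt N\,G$ is asymptotically normal under indifference ([1]). With probability close to $1-\alpha$, Gini's interval therefore contains every $b$ at which the first $N-1$ residuals are ranked as at $\beta$. This neighbourhood does not depend on $x_N$, whereas $T\to\infty$. The worst-case ratio of $G$ to least squares is thus infinite.

2) *Geometric design.* For $x_i=2^i$, Theorem 1 gives $\mathcal E=O_P(2^{-N}(\log N)^{1/4})$ for every fixed continuous $F$, including the Cauchy law.

3) *Equal spacing, uniform errors.* For $x_i=i$ and errors uniform on $(0,1)$, $\rho$ has order $N^{-2}$. Theorem 2 gives $\mathcal E=O_P(N^{-2}\sqrt{\log N})$, against $N^{-3/2}$ for least squares and for Theil's estimator.

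In regular cases the logarithmic factor can be avoided by using $H$ as a small correction of $G$.

**Proposition 3.** *For every $a>0$, Theorems 1 and 2 hold for $G_a=\sqrt N\,G+aH$, with constants depending on $a$. Given $0<\alpha'<\alpha$ and $\eta>0$, one can choose $a$ so that the following holds for all large $N$, all designs and all continuous $F$. With probability at least $1-\eta$, the interval of level $1-\alpha$ from $G_a$ lies in the convex hull of $\beta$ and Gini's interval of level $1-\alpha'$.*

*Proof.* The process $G(Y;b)$ is non increasing by Theorem 1 of [1]; tied designs follow by perturbation. Under indifference $\sqrt N\,G$ converges in law to the normal distribution with mean $0$ and variance $2/3$ ([1]). So $G_a$ is bounded in probability under indifference, and its increments dominate those of $aH$. This proves the first claim.

The critical values of $\sqrt N\,G$ for $\alpha$ and $\alpha'$ tend to limits $g$ and $g+3d$, with $d>0$. For small $a$ and large $N$, Proposition 2 shows that the critical value of $G_a$ is at most $g+d$, and that $a|H(Y;\beta)|\le d$ with probability at least $1-\eta$. On this event, if $b<\beta$ and $G_a(Y;b)\le g+d$, then
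$$\sqrt N\,G(Y;b)\le g+d-aH(Y;\beta)\le g+2d.$$
Hence $b$ is not below Gini's lower bound. The case $b>\beta$ is symmetric. ∎

The theorems concern orders of magnitude, and their constants have not been optimized. They allow arbitrarily heavy tails in Theorem 1, but they give no protection against an outlier deliberately placed at an extreme design point. In the first design above, that point carries almost all the information.

## Appendix

### A.1 The index under indifference

Take the $z_l$ iid uniform on $(0,1)$, and put $U_i=1-z_{N+1-i}$. Let $V_k$ be the $q_k$-th smallest of $1-z_1,\dots,1-z_m$, where $q_k=\lceil(m+1)u_k\rceil$. Then $X_{ik}=\mathbf 1\{U_i<V_k\}-u_k$ for $k\ge1$.

A tilde will indicate that $V_k$ is replaced by $u_k$, and $Q_i/m$ by $U_i$. For cells $\mathsf c=(j,k)$ and $\mathsf c'=(j',k')$ put
$$\Omega_{\mathsf{cc}'}=\frac{\min(p_j,p_{j'})\min(u_k,u_{k'})}{\sqrt{n_{jk}n_{j'k'}}}=2^{-(|j-j'|+|k-k'|)/2}.$$
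The row sums of this symmetric matrix are bounded. Hence, for any weights,
$$\sum w_{\mathsf c}w_{\mathsf c'}\Omega_{\mathsf{cc}'}\le C\sum w_{\mathsf c}^2. \tag{14}$$

**Lemma 3.** *For all cells and every $r\ge2$,*
$$\|\tilde Z_{jk}\|_r\le C_r,\qquad\|Z_{jk}-\tilde Z_{jk}\|_r\le C_r2^{(j-L)/(4r)},$$
$$|\operatorname{Cov}(\varphi(\tilde Z_{\mathsf c}),\varphi(\tilde Z_{\mathsf c'}))|\le C\Omega_{\mathsf{cc}'}.$$
*If $k,k'\ge1$, then also $|\operatorname{Cov}(Z_{\mathsf c},Z_{\mathsf c'})|\le C\Omega_{\mathsf{cc}'}$.*

*Proof.* Subscripts are omitted. A joint cumulant of $a\ge1$ copies of $\tilde Z_{\mathsf c}$ and $a'\ge1$ copies of $\tilde Z_{\mathsf c'}$ equals $\min(p,p')\,n^{-a/2}n'^{-a'/2}$ times the corresponding cumulant for one observation. Expand the latter in moments of the uncentred indicators, and of $\frac12-U$ when $k=0$. Every term has a factor of absolute value at most $\min(u,u')$.

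As $n,n'\ge1/2$, the joint cumulant is at most $C_{a,a'}\Omega_{\mathsf{cc}'}$ in absolute value. The case $\mathsf c=\mathsf c'$ gives the first inequality. The covariance of the two cubics is a finite sum of products of cumulants, each product containing a mixed one. This gives the third inequality.

Let $k\ge1$ and $v=EV=q/(m+1)$. Since $mu\ge1/2$, one has $v\le3u$, and $|v-u|\le1/m$. Write $V=\Sigma_q/\Sigma_{m+1}$, where the $\Sigma$'s are partial sums of iid standard exponentials. Since $V$ is independent of $\Sigma_{m+1}$,
$$(m+1)\|V-v\|_r\le\|\Sigma_q-v\Sigma_{m+1}\|_r\le C_r\sqrt q.$$
Hence $\|V-u\|_r\le C_r\sqrt{u/m}$.

Given $V$, the variable $\sqrt n\,|Z-\tilde Z|$ is binomial with parameters $p$ and $|V-u|$. Therefore
$$\|Z-\tilde Z\|_r\le C_r\frac{1+p\sqrt{u/m}}{\sqrt n}\le C_r',\qquad E(Z-\tilde Z)^2\le C\Big(\frac1{\sqrt{mu}}+\frac pm\Big)\le C\sqrt{\frac pm},$$
where $pu\ge1/2$ was used. As $p/m\le2^{j-L}$, the bound $E|W|^r\le\|W\|_2\|W\|_{2r-2}^{r-1}$ yields the second inequality. For $k=0$, $Q_i$ is binomial given $U_i$, and Minkowski's inequality gives $\|Z-\tilde Z\|_r\le C_r\sqrt{p/m}$ directly.

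Finally, the covariance of two counts equals
$$\min(p,p')\,E[\min(V,V')-VV']+pp'\operatorname{Cov}(V,V').$$
For $v\le v'$ one has $\operatorname{Cov}(V,V')=v(1-v')/(m+2)$. Both terms are thus nonnegative and at most $3\min(p,p')\min(u,u')$. ∎

*Proof of Proposition 2.* Since $Q_1$ is uniform on $\{0,\dots,m\}$, the first term of $S$ exceeds $K$ with probability at most $1/K$. Lemma 3 and the Cauchy–Schwarz inequality give
$$E|\varphi(Z_{jk})-\varphi(\tilde Z_{jk})|\le C2^{(j-L)/8},$$
and the weighted sum of these errors is bounded by (3). By Lemma 3, (14) and (3), $\sum w_{\mathsf c}\varphi(\tilde Z_{\mathsf c})$ has bounded variance. So $S$ differs from a constant by $O_P(1)$. The constants cancel in each of the two differences in (4). ∎

### A.2 The increments of the index

**Lemma 4.** *Let $W_{\mathsf c}\ge0$ have means $\mu_{\mathsf c}$ and variances at most $1$. Let $w_{\mathsf c}\ge0$, and suppose that $\operatorname{Var}(\sum w_{\mathsf c}W_{\mathsf c})\le C_1$ and $M=\sum w_{\mathsf c}\varphi(\mu_{\mathsf c})\ge1$. Then*
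$$P\Big\{\sum w_{\mathsf c}\varphi(W_{\mathsf c})<\sqrt M/32\Big\}\le\frac{16+64C_1}{\sqrt M}.$$

*Proof.* If the terms with $\mu_{\mathsf c}\le M^{1/4}$ carry half of $M$, then $\sum w_{\mathsf c}\mu_{\mathsf c}\ge\sqrt M/4$. Chebyshev's inequality and $\varphi(v)\ge v$ give the result.

Otherwise the terms with $\mu_{\mathsf c}>M^{1/4}$ carry half of $M$. For each of them $P\{W_{\mathsf c}<\mu_{\mathsf c}/2\}\le4/\sqrt M$. By Markov's inequality, those for which this event occurs carry more than $M/4$ with probability at most $16/\sqrt M$. Outside that event the sum is at least $M/32$, because $\varphi(\mu/2)\ge\varphi(\mu)/8$. ∎

*Proof of Lemma 1.* In case (i), $EQ_1(z)/m\to0$. The first term of $S(z)$ thus diverges in probability, while that of $S(\epsilon)$ is $O_P(1)$. The other terms do not decrease.

In case (ii), condition on a value of $\mathcal R$ in the event (6). Multiply each $D_{ik}$ by a factor in $[0,1]$, depending on $\mathcal R$, to obtain $D'_{ik}$ with conditional mean exactly $\gamma\pi_{ik}$. These variables are conditionally independent for different $i$, and $|\operatorname{Cov}(D'_{ik},D'_{ik'})|\le\min(u_k,u_{k'})$.

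Put $W_{jk}=n_{jk}^{-1/2}\sum_{i\le p_j}D'_{ik}$. Then, conditionally,
$$\pm[Z_{\mathsf c}(\pm z)-Z_{\mathsf c}(\pm\epsilon)]\ge W_{\mathsf c}\ge0,\qquad EW_{\mathsf c}\ge\gamma\Delta_{\mathsf c},\qquad|\operatorname{Cov}(W_{\mathsf c},W_{\mathsf c'})|\le\Omega_{\mathsf{cc}'}. \tag{15}$$
For every real $v$ and every $d\ge0$,
$$\varphi(v+d)-\varphi(v)\ge d+d^3/4\ge\varphi(d)/4. \tag{16}$$
So the increment in (5) is at least $\frac14\sum w_{\mathsf c}\varphi(W_{\mathsf c})$. By (3) and (14), Lemma 4 applies, and $\sum w_{\mathsf c}\varphi(EW_{\mathsf c})\ge\gamma^3M\to\infty$. Since $\eta$ in (6) is arbitrary, (5) follows. ∎

### A.3 Proof of Lemma 2

A nonnegative concave function $\chi$ on $(0,1)$ satisfies
$$\chi(v)\ge\chi(u)\min\Big(\frac vu,\frac{1-v}{1-u}\Big). \tag{17}$$
With $\chi=J$ this gives (i). Put $\bar u=\min(u,1-u)$. Then (17) also gives $J(u)\ge2\bar uJ(1/2)$, so for $u<1/2$
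$$F^{-1}(1-u)-F^{-1}(u)\le\frac{\log(1/(2u))}{J(1/2)}.$$
This proves (iv).

For $t\ge0$ let $g(u)=g_t(u)=u-F(F^{-1}(u)-t)$. By (17), $J(v)/J(u)\in[1/2,3/2]$ for $v\in[u-\bar u/2,u]$. If $g(u)\le\bar u/2$, then $t=\int_{u-g(u)}^udv/J(v)$, so $g(u)$ lies between $tJ(u)/2$ and $3tJ(u)/2$. If $g(u)>\bar u/2$, then $t\ge\int_{u-\bar u/2}^udv/J(v)$, so $tJ(u)\ge\bar u/3$. In both cases
$$\tfrac12\min(\bar u,tJ(u))\le\min(\bar u,g(u))\le3\min(\bar u,tJ(u)). \tag{18}$$

At $u=F(y)$ one has $1-g'(u)=f(y-t)/f(y)$, which is non decreasing by log-concavity. So $g$ is concave. Being nonnegative, it satisfies $|g'|\le g/\bar u$, and $g(u)/(1-u)$ is non decreasing.

Let $u^\circ=\sup\{u:g(u)\le1-u\}$. As $g(u)\le u$, one has $u^\circ\ge1/2$. The part of $2h^2(t)$ coming from $y<F^{-1}(u^\circ)$ is
$$\int_0^{u^\circ}\big(1-\sqrt{1-g'}\big)^2\le\int_0^{u^\circ}(g/\bar u)^2.$$
The remaining part is at most the sum of the masses that the two laws give to $y\ge F^{-1}(u^\circ)$, which is $3(1-u^\circ)$. Hence, by (18),
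$$2h^2(t)\le3\int_0^1\min(1,g/\bar u)^2\le27\int_0^1\min(1,tJ/\bar u)^2.$$
On $[u_k,u_{k-1}]$, $k\ge2$, one has $J(u)/u\le J_k^-/u_k$, and similarly in the upper tail. This proves (ii).

For (iii), let $V_k$ be the $q_k$-th smallest of the $F(\epsilon_l)$, $l\le m$, for the sign $-$, and of the $1-F(\epsilon_l)$ for the sign $+$. Then $E(D_{ik}\mid\mathcal R)$ equals $g_{\delta t_i}(V_k)$ or $g_{\delta t_i}(1-V_k)$, respectively. The $q_k$ are distinct positive integers, and
$$P\{V_k<\gamma u_k\}\le\binom m{q_k}(\gamma u_k)^{q_k}\le(e\gamma)^{q_k}.$$
Also $V_k\le V_1$, and $V_1\to1/2$ in probability. For small $\gamma\le1/4$ and large $N$, therefore, $\gamma u_k\le V_k\le3/4$ for all $k$ with probability at least $1-\eta$. On this event (18), together with (17) for the concave function $\min(\bar u,\delta't_iJ(u))$, gives $E(D_{ik}\mid\mathcal R)\ge\gamma\pi_{ik}/2$. ∎

### A.4 Proof of Theorem 3

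Put $\ell=\lceil(\log_2L)/20\rceil$ and $\Lambda=2^\ell$, so that $L^{1/20}\le\Lambda\le2L^{1/20}$. When $\ell<2$ take $H_x=H$. Otherwise a statistic $S_t$ will be defined for each list $t$, and
$$H_x(z)=S_t(z)-S_t(-z)-S_{t'}(z^*)+S_{t'}(-z^*).$$

*Construction.* Recall that $\tau_j=t_{p_j}$. For $1\le k\le L$ consider the curve
$$a\mapsto\big(\sqrt{n_{jk}}\,\min(1,a\tau_j)\big)_{j=k}^L,\qquad a\ge0.$$
It starts at zero and is continuous, coordinatewise non decreasing and eventually constant. Let $v_k^R$ be its point of Euclidean norm $R$, or its final point if that norm is not reached. Any two points of the curve are comparable coordinatewise, so every point $v$ of it satisfies
$$\langle v_k^R,v\rangle\ge\min(R^2,\|v\|^2). \tag{19}$$
With $Z_{\cdot k}=(Z_{jk})_{j\ge k}$ and $B_k=\langle v_k^\Lambda,Z_{\cdot k}\rangle/\Lambda$, define
$$S^{(1)}=L^{-1/2}\sum_k\langle v_k^1,Z_{\cdot k}\rangle,\qquad S^{(2)}=\Lambda^{-1/2}\big(\max_kB_k+\min_kB_k\big).$$

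Next, let $s$ range over the multiples of $\ell$ with $5\ell\le s\le L-4\ell$. *Block* $s$ consists of the rows $s-\ell<j\le s$, and of the indices $i$ with $p_{j-1}<i\le p_j$ for one of these rows. For such $i$ put $\tilde t_i=\tau_j\le t_i$. Let
$$T_s=\sum_i\tilde t_i=\tfrac12\sum_jp_j\tau_j$$
be the total over the block. Blocks with $T_s=0$ are omitted.

Retain the indices with $\tilde t_i/T_s\ge2^{-s}$, and let $\omega_i$ be this ratio rounded down to a power of $2$. The block has at most $2^{s-1}$ indices, so $1/4\le\sum\omega_i\le1$. Also $\omega_i\le2/p_j\le2^{1-4\ell}$. For $0\le d\le3\ell$, therefore, $2^d\omega_i=u_{k(i,d)}$ with $1\le k(i,d)\le s$. Summing over the retained indices of the block, define
$$Z'_{sd}=2^{-d/2}\sum_iX_{i,k(i,d)},\qquad S^{(3)}=\sqrt{\ell/L}\,\sum_{s,d}2^{-d/2}\varphi(Z'_{sd}).$$
Finally,
$$S_t=\frac{m+1}{1+Q_1}+S^{(1)}+S^{(2)}+S^{(3)}.$$
Every term is non increasing in the $Q_i$. So $H_x$ is odd and monotone, and the reductions of section 3 apply once $H_x$ is shown to be bounded in probability under indifference.

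*Behaviour under indifference.* By Lemma 3 and (14), $S^{(1)}$ has bounded variance.

The variable $\tilde B_k$ has bounded variance and is a sum of independent centred terms, each bounded by $\sum_{j\ge k}n_{jk}^{-1/2}\le C$. All its moments are thus bounded. By Lemma 3 the same holds for $B_k$. The moment of order $42$ gives
$$P\{\max_k|B_k|>\sqrt\Lambda\}\le CL\Lambda^{-21}\to0. \tag{20}$$

The expected number of indicators in $S^{(3)}$ which differ from their tilde versions is at most
$$C\sum_{s,d,i}\sqrt{2^d\omega_i/m}\le C\Lambda^{3/2}\sum_s\sqrt{p_s/m}\le C\Lambda^{-1/2}\to0.$$
The $\tilde Z'_{sd}$ have bounded moments and are independent for different blocks, of which there are at most $L/\ell$. So $\tilde S^{(3)}$ has bounded variance. Thus $S_t$ is a constant plus $O_P(1)$, and $H_x=O_P(1)$.

*Increments.* Let $\lambda=K\sqrt{L/\ell}$ and $\delta=K\lambda\rho$. As in the proof of Theorem 2, the first term of $S_t$ settles the case $\lambda y_{11}>1$. Otherwise (7)–(11) hold, since they did not use the value of $\lambda$. By (8), the vector $\Delta_{\cdot k}$ lies on the $k$-th curve. Work conditionally on the event (6), so that (15) is available. Three cases arise.

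1) *Some $\|\Delta_{\cdot k}\|\ge\Lambda$.* By (14), (15) and (19), the signed increment of $B_k$ dominates a variable with mean at least $\gamma\Lambda$ and bounded variance. All the $B_k$ move in the same direction. By (20), the signed increment of $S^{(2)}$ diverges.

In the remaining cases $\|\Delta_{\cdot k}\|<\Lambda$ for all $k$, and (11) gives $n_{j\kappa}\le32\Lambda^2$.

2) *The terms with $k\le j+\ell$ contribute at least $c_0/2$ to (7).* By (9), those of row $j$ with $\kappa<k\le j+\ell$ sum to at most
$$8\cdot2^{j+\ell-\kappa}n_{j\kappa}y_{j\kappa}^2=16\Lambda n_{j\kappa}\Delta_{j\kappa}^2/\lambda^2\le C\Lambda^3\Delta_{j\kappa}^2/\lambda^2.$$
Hence $\sum\Delta_{jk}^2\ge c\lambda^2/\Lambda^3$. By (19),
$$\sum_k\langle v_k^1,\Delta_{\cdot k}\rangle\ge\Lambda^{-2}\sum_k\|\Delta_{\cdot k}\|^2\ge c\lambda^2/\Lambda^5\ge cL^{3/4}/\ell.$$
The signed increment of $S^{(1)}$ thus dominates a variable with diverging mean and bounded variance.

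3) *The terms with $k>j+\ell$ contribute at least $c_0/2$ to (7).* Put
$$\zeta_j=\lambda n_{j,j+\ell}\,y_{j,j+\ell}=\lambda\rho\,p_j\tau_jJ_{j+\ell}.$$
By (10), $\sum_j\zeta_j\ge c\lambda$. By Lemma 2(i), $\zeta_j\le2\sqrt{n_{j\kappa}}\,\Delta_{j\kappa}\le12\Lambda^2$. At most $9\ell$ rows lie outside the range of the blocks, and they contribute $o(\lambda)$. The omitted blocks contribute nothing.

Let $\Gamma_s$ be one eighth of the sum of the $\zeta_j$ over block $s$. Since $j+\ell>s$ in that block, Lemma 2(i) gives the last of the bounds
$$\sum_s\Gamma_s\ge c\lambda,\qquad\Gamma_s\le\Lambda^3,\qquad\Gamma_s\le\tfrac12\lambda\rho\,T_sJ_s.$$
For a retained index, $t_i\ge\omega_iT_s$ and $J_{k(i,d)}\ge J_s/2$. Hence
$$\pi_{i,k(i,d)}\ge\omega_i\min(2^d,\Gamma_s).$$

The signed increment of $Z'_{sd}$ dominates $W_{sd}=2^{-d/2}\sum_iD'_{i,k(i,d)}$. These variables have variance at most $1$ and are conditionally independent for different blocks. So Lemma 4 applies with the weights $\sqrt{\ell/L}\,2^{-d/2}$.

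For each $s$ take the smallest $d\ge0$ with $2^d\ge\Gamma_s$. Then $d\le3\ell$ and $EW_{sd}\ge\gamma2^{-d/2}\Gamma_s/4$. Using the linear term of $\varphi$ if $d=0$, and the cubic term with $\Gamma_s>2^{d-1}$ otherwise,
$$2^{-d/2}\varphi(EW_{sd})\ge\gamma^3\Gamma_s/256.$$
The quantity $M$ of Lemma 4 is therefore at least $c\gamma^3\lambda\sqrt{\ell/L}=c\gamma^3K\to\infty$. By (16), the signed increment of $S^{(3)}$ diverges.

In every case (5) holds for $S_t$, and the theorem follows. ∎
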